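\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xstar}{X^\star}
\newcommand{\fstar}{f^\star}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{Bounds on Subgradient Trajectories for Objectives\\ with Finitely Many Directions of Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

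\begin{document}
\maketitle

\begin{abstract}
General bounds on the distance from a constant-step subgradient trajectory to the optimal set deteriorate as the objective becomes flatter. In this manuscript, we identify a class of convex objectives for which flatness is irrelevant. These objectives are \emph{aligned} with a finite set of directions, a condition on their mixed second differences. They include finite sums of convex functions of linear forms, finite maxima of affine functions, and Lov\'asz extensions of submodular functions. For an aligned objective, a trajectory with step size $\alpha$ and subgradient norms at most $G$ stays within $\rho\alpha G$ of the subgradient flow for all time. If minimizers exist, it is asymptotically within this distance of one of them. The constant $\rho$ depends only on the directions. Our general estimate of $\rho$ is exponential in the dimension $n$. For anisotropic total variation and Lov\'asz extensions, the constant in the maximum norm is $2n-1$, which is optimal within a factor of two. We also prove a converse: a convex function satisfies such a bound uniformly under the addition of a quadratic penalty and a convex function of any one fixed linear form if and only if it is aligned with a finite set. Finally, for aligned objectives with weak sharp minima of modulus $\mu$, the subgradient method reaches distance $\varepsilon$ in $O(\lceil\rho G/\mu\rceil\log(1/\varepsilon))$ iterations, whereas the classical bound is quadratic in $G/\mu$. In the plane, with $\rho=O(G/\mu)$, no positive step sizes improve this order in the worst case.
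\end{abstract}

\section{Introduction}

Many non-differentiable objectives are assembled from functions of one variable. Examples arise in compressed sensing \cite{candes2008}, in the anisotropic form of total variation denoising \cite{rudin1992}, and in regression with an absolute or hinge loss. With a constant step size $\alpha$, the subgradient method usually oscillates on such problems, and one would like to know how far the oscillating iterates are from the solution. In one dimension, the answer is at most the length of one step, however flat the objective may be. In two dimensions this is false. The iterates can bounce between the walls of a narrow valley at a location many step lengths from the minimizer.

Classical analyses control the objective value \cite{bertsekas2015}, and Beretta et al.\ \cite{beretta2026} recently obtained sharp bounds on the value at the last iterate in finite dimension. To pass from values to distances, one needs to know how the objective grows. Johnstone and Moulin \cite{johnstone2020} assumed H\"olderian growth. Dwork et al.\ \cite{dwork2026} replaced this assumption with the Hausdorff distance between a sublevel set and the optimal set, which may be infinite or may tend to zero very slowly with $\alpha$. For weak sharp minima \cite{burke1993} of modulus $\mu$ and subgradient norms at most $G$, they found the best possible asymptotic radius,
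\begin{equation}
 R_{\mathrm{sharp}}=\alpha\max\{G,\;G^2/(2\mu)\}.
 \label{eq:rsharp}
\end{equation}
However, in their experiments with polyhedral objectives in the plane, the measured radius stayed just below $\alpha G$ while $R_{\mathrm{sharp}}$ grew to five times that value. The radius also governs speed. Schemes that reduce the step size geometrically need $O((G/\mu)^2)$ iterations to halve the distance \cite{goffin1977,yang2018,johnstone2020}, and one of the two factors $G/\mu$ comes from \eqref{eq:rsharp}.

A second line of research treats polyhedral systems by geometric arguments. It includes the perceptron cycling theorem \cite{block1970}, the invariant regions of Adler et al.\ \cite{adler2005}, and the invariant polytopes of Harks \cite{harks2026}. Two works are closest to ours. Sharifnassab, Tsitsiklis, and Golestani \cite{sharifnassab2020} proved that the subgradient flow of a convex function with finitely many affine pieces has bounded sensitivity to cumulative perturbations, with a constant that depends on the function. This property fails for general convex functions \cite{sharifnassab2019}. Dupuis and Ishii \cite{dupuis1991} proved Lipschitz continuity of the Skorokhod map on a polyhedron by means of a convex body adapted to the facet normals. We use the same kind of body.

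These results leave open which convex objectives have a confinement radius proportional to the step length, independently of their growth. We show that the relevant property is that the objective bends in only finitely many directions, in the sense of Definition~\ref{def:aligned}. We first prove that the trajectories of such an objective follow the subgradient flow for all time, within a multiple of the step length that depends only on the directions (Theorem~\ref{thm:main}). The objective need not be polyhedral or smooth, and it need not have a minimizer. We then compute the multiple, within a factor of two, for a class that contains anisotropic total variation and Lov\'asz extensions (Theorem~\ref{thm:graph}). Next, we prove that the property is necessary if the bound is to survive the addition of one data term and a quadratic penalty (Theorem~\ref{thm:converse}). Finally, for these objectives we replace one factor $G/\mu$ in the iteration count by the constant of the directions (Theorem~\ref{thm:fast}), and we give a matching lower bound in the plane (Theorem~\ref{thm:slow}).

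\section{Background}
\label{sec:background}

Let $f:\R^n\to\R$ be convex, and let $C\subseteq\R^n$ be nonempty, closed, and convex. We write $\Xstar$ for the set of minimizers of $f$ on $C$. When $\Xstar\neq\varnothing$, we write $\fstar$ for the minimum and $d_k=\dist(x_k,\Xstar)$. Distances and projections are Euclidean. Given $x_0\in C$ and step sizes $\alpha_k>0$, the projected subgradient method is
\begin{equation}
 x_{k+1}=\proj_C(x_k-\alpha_kg_k),\qquad g_k\in\partial f(x_k).
 \label{eq:update}
\end{equation}
The subgradients may be selected in any way. We set $t_k=\sum_{j<k}\alpha_j$.

Let $N_C(x)$ denote the normal cone of $C$ at $x$. A \emph{flow} is a Lipschitz curve $y:[0,\infty)\to C$ such that
\begin{equation}
 -y'(t)\in\partial f(y(t))+N_C(y(t))\quad\text{for almost every }t.
 \label{eq:flow}
\end{equation}
We use two standard facts. Exactly one flow starts from each point of $C$ \cite{brezis1973}. If $\Xstar\neq\varnothing$, then every flow converges to a point of $\Xstar$ \cite{bruck1975}.

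A \emph{direction set} is a finite set $A$ of nonzero vectors that spans $\R^n$. It defines the norm $\|z\|_A=\max_{a\in A}|\ip az|$. An \emph{$A$-polyhedron} is a nonempty set of the form $\{x:\ip ax\in I_a\text{ for all }a\in A\}$, where each $I_a$ is a closed, possibly unbounded, interval. Thus $\R^n$ is an $A$-polyhedron, and any nonempty polyhedron becomes one when its constraint normals are added to $A$.

\section{Confinement without a growth condition}
\label{sec:main}

In this section, we define the class of objectives, construct a convex body from the directions alone, and show that a multiple of this body contains the difference between the trajectory and the flow.

\subsection{Aligned objectives}

\begin{definition}[Aligned function]
\label{def:aligned}
Two vectors $u,v$ are \emph{compatible} if $\ip au\ip av\geq0$ for every $a\in A$. A convex function $f:\R^n\to\R$ is \emph{aligned with $A$} if
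\begin{equation}
 \Delta(x;u,v):=f(x+u+v)-f(x+u)-f(x+v)+f(x)\geq0
 \label{eq:aligned}
\end{equation}
for all $x$ and all compatible $u,v$.
\end{definition}

For separable convex functions, inequality \eqref{eq:aligned} is a familiar tool in integer programming \cite{hochbaum1990,murota2004}. Alignment is preserved when $A$ is enlarged or its elements are rescaled. The functions aligned with $A$ include the affine functions, and they are closed under nonnegative combinations, translations, and finite pointwise limits.

\begin{lemma}[Examples of aligned functions]
\label{lem:examples}
Each of the following convex functions is aligned with $A$.
\begin{enumerate}[label=(\roman*)]
\item $\varphi(\ip ax)$, where $a\in A$ and $\varphi:\R\to\R$ is convex.
\item A $C^2$ function all of whose Hessians lie in $\cone\{aa^T:a\in A\}$.
\item $\log\sum_{i=1}^m\exp(\ip{c_i}x+b_i)$ and $\max_{i\leq m}(\ip{c_i}x+b_i)$, for any offsets $b_i$, if every nonzero difference $c_i-c_j$ is parallel to an element of $A$.
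\item A convex function satisfying $f(x)+f(x')\geq f(x\vee x')+f(x\wedge x')$ and $f(x+t\one)=f(x)+\beta t$ for a constant $\beta$, if every $e_i-e_j$ with $i\neq j$ is parallel to an element of $A$.
\end{enumerate}
\end{lemma}

Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The functions in (iv) are called L-convex, and they include the Lov\'asz extension of every submodular set function \cite{murota2003}.

\begin{proof}
Part (i) says that the increments of a convex function of one variable are nondecreasing. For (ii), we have
$\Delta(x;u,v)=\int_0^1\!\int_0^1u^T\nabla^2f(x+su+tv)\,v\,ds\,dt$, and the integrand is nonnegative when $u$ and $v$ are compatible.

The first function in (iii) has Hessian $\sum_{i<j}\pi_i\pi_j(c_i-c_j)(c_i-c_j)^T$, where the $\pi_i$ are the softmax weights. Hence (ii) applies. The second function is the limit of $\lambda^{-1}\log\sum_i\exp(\lambda\ip{c_i}x+\lambda b_i)$ as $\lambda\to\infty$.

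For (iv), note that $\Delta$ is symmetric in $u$ and $v$, vanishes when either is a multiple of $\one$, and satisfies $\Delta(x;u+u',v)=\Delta(x;u,v)+\Delta(x+u;u',v)$. If $u$ and $v$ are compatible, then one ordering of the coordinates sorts both. Up to multiples of $\one$, both are therefore nonnegative combinations of the indicator vectors of one chain of sets. Thus it suffices to treat $u=s\one_S$ and $v=t\one_T$ with $s,t\geq0$ and $S\subseteq T$. Replace $v$ by $v-t\one$. Then $u\geq0$ and $v\leq0$ have disjoint supports, so $x+u=x\vee(x+u+v)$ and $x+v=x\wedge(x+u+v)$. This gives $\Delta(x;u,v)\geq0$.
\end{proof}

We say that $v$ \emph{conforms to} $z$ if $\ip av\ip az>0$ for every $a\in A$ with $\ip av\neq0$. Subgradients $g,g'$ of a convex function at $x,x'$ always satisfy $\ip{g-g'}{x-x'}\geq0$. For an aligned function, $x-x'$ can be replaced by any vector that conforms to it.

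\begin{lemma}[Directional monotonicity]
\label{lem:monotone}
Suppose $f$ is aligned with $A$, and $v$ conforms to $x-x'$. Then $\ip{g-g'}v\geq0$ for all $g\in\partial f(x)$ and $g'\in\partial f(x')$. If $x$ and $x'$ lie in an $A$-polyhedron $C$, then also $\ip{\nu-\nu'}v\geq0$ for all $\nu\in N_C(x)$ and $\nu'\in N_C(x')$.
\end{lemma}

\begin{proof}
Since $A$ is finite, there is an $s>0$ such that $x-x'-sv$ and $sv$ are compatible. Apply \eqref{eq:aligned} to these two vectors at the point $x'$. Together with the subgradient inequality, this gives
\[
 s\ip gv\geq f(x)-f(x-sv)\geq f(x'+sv)-f(x')\geq s\ip{g'}v.
\]
For every $a\in A$, both $\ip a{x-sv}$ and $\ip a{x'+sv}$ lie between $\ip a{x'}$ and $\ip ax$. Hence, if $x,x'\in C$, then $x-sv\in C$ and $x'+sv\in C$. Therefore $\ip\nu v\geq0\geq\ip{\nu'}v$.
\end{proof}

\subsection{A convex body determined by the directions}

\begin{definition}[Trap]
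A \emph{trap} for $A$ is a compact convex set $K$ containing the origin such that, for all $w\in K$, $v\in N_K(w)$, and $a\in A\cup(-A)$,
\begin{equation}
 \ip av>0\quad\Longrightarrow\quad\ip aw\geq1.
 \label{eq:trap}
\end{equation}
\end{definition}

For example, if $A$ is an orthogonal basis, then the box $\{z:\|z\|_A\leq1\}$ is a trap. Sets of this kind were introduced by Dupuis and Ishii \cite{dupuis1991}, and their existence is known from the theory of normal reflection in a polyhedron. We include a construction because we need an explicit radius.

Suppose that $A$ consists of unit vectors. A \emph{flat} is a subspace $L=B^\perp$ with $B\subseteq A$, and $P_L$ denotes the orthogonal projector onto $L$. Define
\[
 \omega=\min\{\norm{P_La}:\ L\text{ is a flat},\ a\in A,\ P_La\neq0\}\in(0,1].
\]
This is the smallest nonzero distance from one direction to the span of some of the others, a parameter also used in linear programming \cite{brunsch2013}.

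\begin{lemma}[Radius of a trap]
\label{lem:trap}
Every direction set of unit vectors has a trap contained in the Euclidean ball of radius $(\sqrt5/\omega)^{n-1}$ about the origin.
\end{lemma}

\begin{proof}
Set $r_0=0$, $r_1=1$, and $r_{j+1}^2=r_j^2+(1+r_j)^2/\omega^2$ for $j\geq1$. For $j\geq1$ we have $r_j\geq1$, so $r_{j+1}^2\leq5r_j^2/\omega^2$. Hence $r_n\leq(\sqrt5/\omega)^{n-1}$. Define
\[
 K=\{z:\ \norm{P_Lz}^2\leq r_n^2-r_j^2\text{ for every flat $L$ of codimension $j<n$}\}.
\]
The same inequality holds trivially for $j=n$. The flat $L=\R^n$ shows that $\norm z\leq r_n$ on $K$. The origin satisfies each defining inequality strictly. Therefore, $N_K(w)$ is generated by the vectors $P_Lw$ for which the inequality of $L$ is active at $w$, and it suffices to verify \eqref{eq:trap} for these vectors.

Let $L$ be active at $w$, with codimension $j$, and suppose $\ip a{P_Lw}>0$. Then $P_La\neq0$, and $L'=L\cap a^\perp$ is a flat of codimension $j+1$. Thus
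\[
 \frac{\ip a{P_Lw}^2}{\norm{P_La}^2}=\norm{P_Lw}^2-\norm{P_{L'}w}^2\geq r_{j+1}^2-r_j^2.
\]
We have $\norm{P_La}\geq\omega$, and $\norm{P_La}=1$ when $j=0$. In both cases, $\ip a{P_Lw}\geq1+r_j$. On the other hand, $\norm{w-P_Lw}^2\leq r_n^2-(r_n^2-r_j^2)=r_j^2$. Consequently, $\ip aw\geq(1+r_j)-r_j=1$.
\end{proof}

\subsection{Distance to the flow and to the optimal set}

\begin{theorem}[Confinement for aligned objectives]
\label{thm:main}
Suppose $f$ is aligned with $A$, $C$ is an $A$-polyhedron, and $K$ is a trap for $A$. Let a trajectory of \eqref{eq:update} satisfy $\|x_{k+1}-x_k\|_A\leq h$ for every $k$, where $h>0$. Then, for every flow $y$, the sequence
\[
 \dist\bigl(x_k-y(t_k),\,hK\bigr)
\]
is nonincreasing. In particular:
\begin{enumerate}[label=(\alph*)]
\item If $y(0)=x_0$, then $x_k\in y(t_k)+hK$ for every $k\geq0$.
\item For every $x^\star\in\Xstar$, the distance from $x_k$ to $x^\star+hK$ is nonincreasing.
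\item If $\Xstar\neq\varnothing$ and $\sum_k\alpha_k=\infty$, then $\dist(x_k,y_\infty+hK)\to0$, where $y_\infty\in\Xstar$ is the limit of the flow from $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x(t)$ be the piecewise linear curve with $x(t_k)=x_k$. By the optimality condition for the projection, $x'(t)=-g_k-\nu_k$ on $(t_k,t_{k+1})$ for some $\nu_k\in N_C(x_{k+1})$. Define
\[
 z(t)=x(t)-y(t),\qquad w(t)=\proj_{hK}(z(t)),\qquad v(t)=z(t)-w(t).
\]

Fix $t\in(t_k,t_{k+1})$. We first show that $v$ conforms to $z+e$ whenever $\|e\|_A\leq h$. Suppose $a\in A\cup(-A)$ and $\ip av>0$. Since $v\in N_K(w/h)$, property \eqref{eq:trap} gives $\ip aw\geq h$. Therefore,
\[
 \ip a{z+e}=\ip av+\ip aw+\ip ae\geq\ip av>0,
\]
as claimed. Taking $e=x_k-x(t)$ and $e=x_{k+1}-x(t)$, we find that $v$ conforms to both $x_k-y(t)$ and $x_{k+1}-y(t)$.

For almost every $t$, we have $y'(t)=-g-\nu$ with $g\in\partial f(y(t))$ and $\nu\in N_C(y(t))$. The function $\frac12\dist(\cdot,hK)^2$ is continuously differentiable, and its gradient at $z$ is $v$. Hence Lemma~\ref{lem:monotone} gives
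\[
 \frac{d}{dt}\,\frac12\dist(z(t),hK)^2=-\ip{g_k-g}v-\ip{\nu_k-\nu}v\leq0
\]
almost everywhere. Since $z$ is locally Lipschitz, $\dist(z(t),hK)$ is nonincreasing.

Part (a) follows because $z(0)=0\in hK$. Part (b) follows because the constant curve $y\equiv x^\star$ is a flow. Part (c) follows from (a) and the convergence of the flow.
\end{proof}

The proof allows some freedom in where the subgradients are evaluated. Suppose $f=\sum_if_i$, where each $f_i$ is aligned with $A$, and let $g_k=\sum_ig_{k,i}$ with $g_{k,i}\in\partial f_i(\xi_{k,i})$. If each $\xi_{k,i}$ is within $h$ of both $x_k$ and $x_{k+1}$ in the norm $\|\cdot\|_A$, then Lemma~\ref{lem:monotone} applies to each summand, and the theorem remains true. This covers delayed subgradients and, when $C=\R^n$, passes of the incremental method in any order.

\begin{corollary}[Constant step size]
\label{cor:constant}
Let $A$ consist of unit vectors, and set $\rho=(\sqrt5/\omega)^{n-1}$. Suppose $f$ is aligned with $A$, $C$ is an $A$-polyhedron, $\alpha_k=\alpha$, and $\norm{g_k}\leq G$ for every $k$. Then the flow from $x_0$ satisfies $\norm{x_k-y(\alpha k)}\leq\rho\alpha G$ for every $k$. If $\Xstar\neq\varnothing$, then
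\[
 d_k\leq d_j+\rho\alpha G\quad\text{for all }k\geq j,\qquad\text{and}\qquad
 \limsup_{k\to\infty}\norm{x_k-y_\infty}\leq\rho\alpha G.
\]
\end{corollary}

\begin{proof}
We have $\|x_{k+1}-x_k\|_A\leq\norm{x_{k+1}-x_k}\leq\alpha G$. Apply Theorem~\ref{thm:main} with $h=\alpha G$ and the trap of Lemma~\ref{lem:trap}. For the bound on $d_k$, use part (b) with $x^\star=\proj_{\Xstar}(x_j)$.
\end{proof}

Consider, for example, $f(x)=\sum_{a\in A}\varphi_a(\ip ax)$. The same constant $\rho$ serves for all convex functions $\varphi_a$, and therefore for all weights, offsets, and losses. The optimal set may be unbounded, and the objective may be flatter near it than any power of the distance.

\begin{corollary}[Vanishing step lengths]
\label{cor:vanishing}
Suppose $f$ is aligned with $A$, $C$ is an $A$-polyhedron, and $\Xstar\neq\varnothing$. If $\sum_k\alpha_k=\infty$ and $\alpha_k\norm{g_k}\to0$, then $x_k$ converges to a minimizer.
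\end{corollary}

\begin{proof}
For every $h>0$, Theorem~\ref{thm:main}(c) applies to a tail of the trajectory. Hence the trajectory is bounded, and all of its cluster points lie in $x_h^\star+hK$ for some $x_h^\star\in\Xstar$. Let $h\to0$.
\end{proof}

\section{A sharper bound for total variation and submodular objectives}
\label{sec:graph}

The radius in Lemma~\ref{lem:trap} is exponential in $n$. A much smaller trap is available for the direction set
\[
 A_n=\{e_i:1\leq i\leq n\}\cup\{(e_i\pm e_j)/2:1\leq i<j\leq n\},
\]
for which $\|\cdot\|_{A_n}=\|\cdot\|_\infty$. By Lemma~\ref{lem:examples}, the functions aligned with $A_n$ include
\[
 f(x)=\sum_i\varphi_i(x_i)+\sum_{i<j}\varphi_{ij}(x_i-x_j)+\sum_{i<j}\tilde\varphi_{ij}(x_i+x_j)+\ell(x),
\]
where the functions of one variable are convex and $\ell$ is the Lov\'asz extension of a submodular function. This covers anisotropic total variation on any weighted graph, together with any separable convex fidelity term and $\ell_1$ regularization.

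\begin{theorem}[Confinement in the maximum norm]
\label{thm:graph}
The convex hull $K_n$ of the signed permutations of $(1,3,\ldots,2n-1)$ is a trap for $A_n$. Consequently, suppose $f$ is aligned with $A_n$, $C$ is a product of closed intervals, $\alpha_k=\alpha$, and $\|g_k\|_\infty\leq G_\infty$ for every $k$. Then the flow from $x_0$ satisfies
\[
 \|x_k-y(\alpha k)\|_\infty\leq(2n-1)\,\alpha G_\infty\quad\text{for every }k.
\]
If $\Xstar\neq\varnothing$, then $\limsup_k\|x_k-y_\infty\|_\infty\leq(2n-1)\,\alpha G_\infty$.
\end{theorem}

\begin{proof}
Let $v\in N_{K_n}(w)$ and $a\in A_n\cup(-A_n)$ satisfy $\ip av>0$. The point $w$ is a convex combination of signed permutations $q$ that maximize $\ip v\cdot$ on $K_n$. It suffices to show that $\ip aq\geq1$ for each of them.

Reflection across $a^\perp$ is a signed permutation of the coordinates, so $q-2\ip aq\,a/\norm a^2$ belongs to $K_n$. Since $q$ is a maximizer and $\ip av>0$, we obtain $\ip aq\geq0$. The absolute values of the entries of $q$ are distinct odd integers, so $|\ip aq|\geq1$. Thus $K_n$ is a trap.

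Projection onto $C$ acts on each coordinate separately, so $\|x_{k+1}-x_k\|_\infty\leq\alpha G_\infty$. The remaining claims follow from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Examples where the bounds are nearly attained}

We first show that $2n-1$ cannot be reduced by more than a factor of two. Let $n\geq2$, and define $(Dx)_1=x_1$ and $(Dx)_i=x_i-x_{i-1}$ for $i\geq2$, where subscripts now denote coordinates. The objective $f(x)=\|Dx\|_1$ has $\Xstar=\{0\}$. Set $\sigma_i=(-1)^{n-i}$ and $g=D^T\sigma$. Then $g_i=2\sigma_i$ for $i<n$ and $g_n=1$, so $G_\infty=2$ and
\[
 Dg=(2\sigma_1,\,4\sigma_2,\,\ldots,\,4\sigma_{n-1},\,3\sigma_n).
\]
Define $x$ by $Dx=\alpha\max\{Dg,0\}$, and let $x'=x-\alpha g$. Then $Dx'=\alpha\max\{-Dg,0\}$. It follows that $g\in\partial f(x)$ and $-g\in\partial f(x')$, so the method can alternate between $x$ and $x'$ forever. Since $x_n+x_n'=\alpha\|Dg\|_1=\alpha(4n-3)$ and $x_n-x_n'=\alpha$, we obtain $x_n=\frac12(2n-1)\,\alpha G_\infty$.

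We next show that, for every direction set of unit vectors, no constant smaller than $1/(2\omega)$ is valid in Corollary~\ref{cor:constant}. Choose $a\in A$ and a flat $L=B^\perp$ with $\norm{P_La}=\omega$. For $\epsilon>0$, consider
\[
 f(x)=|\ip ax|+\epsilon\sum_{b\in B}|\ip bx|,\qquad\Xstar=L\cap a^\perp.
\]
Let $g$ be an element of $\partial f(0)$ of largest norm $G$. Since $f$ is the support function of $\partial f(0)$, we have $g\in\partial f(g)$. Set $w=\alpha|\ip ag|\,P_La/(2\omega^2)$. Then $\ip bw=0$ for $b\in B$, and $\ip aw=\alpha|\ip ag|/2$. Hence $\pm g\in\partial f(w\pm\alpha g/2)$, and these two points form a cycle. Because $w$ is orthogonal to $\Xstar$, one of them has distance at least $\norm w=\alpha|\ip ag|/(2\omega)$ from $\Xstar$. Finally, $|\ip ag|/G\to1$ as $\epsilon\to0$. In the plane, the best constant therefore lies between $1/(2\omega)$ and $\sqrt5/\omega$.

\section{Necessity of alignment}
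\label{sec:converse}

Some convex functions are not aligned with any direction set. Suppose $f$ is aligned and positively homogeneous. Subadditivity and \eqref{eq:aligned} at $x=0$ give $f(u+v)=f(u)+f(v)$ for compatible $u,v$. Thus $f$ is linear on each of finitely many cones that cover $\R^n$, and so $f$ is polyhedral. In particular, the Euclidean norm in dimension $n\geq2$ is not aligned.

We now show that this restriction is not an artifact of the proof. Regard $f$ as one term of an objective, and add to it a data term and a quadratic penalty. For a unit vector $a$, let $\mathcal F_a$ be the family of all functions
\[
 F(x)=f(x)+\varphi(\ip ax)+\frac\epsilon2\norm{x-c}^2,
\]
where $\varphi:\R\to\R$ is convex, $\epsilon>0$, and $c\in\R^n$. Each such $F$ has a unique minimizer $x_F^\star$ on $\R^n$.

\begin{theorem}[Characterization of uniform confinement]
\label{thm:converse}
Let $f:\R^n\to\R$ be convex. The following statements are equivalent. In (b) and (c), a trajectory means any trajectory of the unconstrained subgradient method, with any constant step size $\alpha$, whose selected subgradients have norm at most $G$.
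\begin{enumerate}[label=(\alph*)]
\item The function $f$ is aligned with some direction set.
\item For every unit vector $a$ there is a constant $\Gamma_a$ such that every trajectory of every $F\in\mathcal F_a$ satisfies $\sup_k\norm{x_k-y(\alpha k)}\leq\Gamma_a\alpha G$, where $y$ is the flow of $F$ from $x_0$.
\item For every unit vector $a$ there is a constant $\Gamma_a$ such that every trajectory of every $F\in\mathcal F_a$ satisfies $\limsup_k\norm{x_k-x_F^\star}\leq\Gamma_a\alpha G$.
\end{enumerate}
\end{theorem}

In particular, a norm satisfies (c) if and only if it is polyhedral. The proof uses two lemmas. The first turns the bound on trajectories into a statement about minimizers. It does so by exhibiting one sequence that is a trajectory of two different objectives.

\begin{lemma}[Sensitivity to one constraint]
\label{lem:sensitivity}
Assume statement (c). Fix a unit vector $a$, a number $\epsilon>0$, and $c\in\R^n$. Let $m(b)$ be the minimizer of $q(x)=f(x)+\frac\epsilon2\norm{x-c}^2$ subject to $\ip ax=b$. Then $m:\R\to\R^n$ is Lipschitz with constant $8\Gamma_a$.
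\end{lemma}

\begin{proof}
Fix $b\in\R$ and $\eta>0$. Write points as $x=(b+\tau)a+z$ with $z\perp a$. For a step size $\alpha$ to be chosen below, define two members of $\mathcal F_a$ by
\[
 F_\pm(x)=q(x)+\varphi_\pm(\tau),\qquad\varphi_\pm(\tau)=\frac1\alpha\Bigl(\frac{\tau^2}2+3\eta\,|\tau\mp\eta|\Bigr).
\]
There are Lagrange multipliers $\lambda_\pm$, independent of $\alpha$, with $-\lambda_\pm a\in\partial q(m(b\pm\eta))$. The set $\partial\varphi_\pm(\pm\eta)$ contains $[-2\eta/\alpha,2\eta/\alpha]$. Hence $m(b\pm\eta)$ is the minimizer of $F_\pm$ whenever $\alpha|\lambda_\pm|\leq2\eta$.

Since $q$ is coercive, there is an $R>0$ such that $q(x)\geq q(x-z)+1$ whenever $|\tau|\leq4\eta$ and $\norm z\geq R$. Let
\[
 W=\{x:\ 2\eta\leq|\tau|\leq4\eta,\ \norm z\leq R+1\},
\]
and let $\Lambda$ bound the norms of the subgradients of $q$ on this compact set. Choose $\alpha>0$ so that $\alpha|\lambda_\pm|\leq2\eta$, $\alpha\Lambda\leq\min\{\eta,1\}$, and $\alpha\Lambda^2\leq2$.

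On $W$, the functions $\varphi_+$ and $\varphi_-$ have the same derivative $(\tau+3\eta\sgn\tau)/\alpha$. Thus, if $x_k\in W$ and $s_k\in\partial q(x_k)$, the following is a subgradient step for both $F_+$ and $F_-$:
\[
 \tau_{k+1}=-3\eta\sgn\tau_k-\alpha\ip a{s_k},\qquad z_{k+1}=z_k-\alpha P_{a^\perp}s_k.
\]
We claim that $x_{k+1}\in W$. The bound $\alpha\Lambda\leq\eta$ gives $2\eta\leq|\tau_{k+1}|\leq4\eta$. If $\norm{z_k}\leq R$, then $\norm{z_{k+1}}\leq R+1$. Otherwise, $\ip{s_k}{z_k}\geq q(x_k)-q(x_k-z_k)\geq1$, and so $\norm{z_{k+1}}^2\leq\norm{z_k}^2-2\alpha+\alpha^2\Lambda^2\leq\norm{z_k}^2$. This proves the claim.

Starting in $W$, we obtain a bounded sequence that is a trajectory of both objectives. Its subgradients satisfy $\alpha\norm{g_k}\leq4\eta+3\eta+\eta=8\eta$. By (c), any cluster point lies within $8\Gamma_a\eta$ of both minimizers. Therefore, $\norm{m(b+\eta)-m(b-\eta)}\leq8\Gamma_a\cdot2\eta$.
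\end{proof}

The second lemma produces the finite set of directions. For matrices with uniformly bounded condition numbers, its conclusion is a classical result of Motzkin and Wasow \cite{motzkin1953}. Here the condition numbers may be unbounded, and the constants in the hypothesis may depend on $a$ in any way.

\begin{lemma}[Finitely many rank-one generators]
\label{lem:finite}
Let $\mathcal M$ be a set of positive semidefinite $n\times n$ matrices. Suppose that for every unit vector $a$ there is a constant $\gamma_a>0$ such that $\norm{Ma}\leq\gamma_a\,a^TMa$ for all $M\in\mathcal M$. Then $\mathcal M\subseteq\cone\{bb^T:b\in B\}$ for some finite set $B\subset\R^n$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of symmetric matrices $S$ with $\tr(SM)\geq0$ for all $M\in\mathcal M$. We claim that every subspace $V$ has a finite set $\mathcal S_V\subseteq\mathcal D$ whose conic hull contains $vv^T$ for all $v\in V$. We use induction on $\dim V$. The case $V=\{0\}$ is immediate.

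Fix a unit vector $a\in V$ and an orthonormal basis $u_1,\ldots,u_d$ of $V\cap a^\perp$. By hypothesis, the matrices
\begin{equation}
 aa^T\quad\text{and}\quad aa^T\pm\frac{au_i^T+u_ia^T}{2\gamma_a},\qquad1\leq i\leq d,
 \label{eq:generators}
\end{equation}
belong to $\mathcal D$. Let $u=\sum_ic_iu_i$ with $\sum_i|c_i|\leq1/(2\gamma_a)$, and write
\[
 (a+u)(a+u)^T=(aa^T+au^T+ua^T)+uu^T.
\]
The first term is a convex combination of the matrices \eqref{eq:generators}. The second lies in the conic hull of $\mathcal S_{V\cap a^\perp}$. Thus one finite subset of $\mathcal D$ works for all $v$ in a neighborhood of $a$ in the unit sphere of $V$. Finitely many such neighborhoods cover that sphere, which proves the claim.

Now let $\mathcal P$ be the set of symmetric matrices $M$ with $\tr(SM)\geq0$ for all $S\in\mathcal S_{\R^n}$. This is a polyhedral cone containing $\mathcal M$. By the claim, every element of $\mathcal P$ is positive semidefinite. By the Minkowski--Weyl theorem, $\mathcal P$ has finitely many generators. Each generator is a finite sum of matrices $bb^T$, and these vectors $b$ form the required set.
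\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
If $f$ is aligned with $A$, then every $F\in\mathcal F_a$ is aligned with $A\cup\{a,e_1,\ldots,e_n\}$. Hence (a) implies (b) by Corollary~\ref{cor:constant}. Since the flow of $F$ converges to $x_F^\star$, (b) implies (c).

Assume (c). Every convex function on $\R$ is aligned, so let $n\geq2$. For $\epsilon>0$, let $\psi$ be the convex conjugate of $f_\epsilon=f+\frac\epsilon2\norm\cdot^2$. The function $\psi$ is finite and continuously differentiable, and $\nabla\psi(\xi)$ is the minimizer of $f_\epsilon-\ip\xi\cdot$. Fix $\xi$ and a unit vector $a$, and take $c=\xi/\epsilon$ in Lemma~\ref{lem:sensitivity}. For every $t$, the point $x=\nabla\psi(\xi+ta)$ minimizes $q-t\ip a\cdot$, and hence equals $m(\ip ax)$. The lemma and the monotonicity of $\nabla\psi$ give
\begin{equation}
 \norm{\nabla\psi(\xi+ta)-\nabla\psi(\xi)}\leq\gamma_a\,\ip a{\nabla\psi(\xi+ta)-\nabla\psi(\xi)}\qquad(t\geq0),
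 \label{eq:conecondition}
\end{equation}
where $\gamma_a=\max\{1,8\Gamma_a\}$.

For $\sigma>0$, let $\chi_\sigma$ be a smooth, even probability density supported in the ball of radius $\sigma$, and set $\psi_\sigma=\psi*\chi_\sigma+\frac\sigma2\norm\cdot^2$. The set $\{u:\norm u\leq\gamma_a\ip au\}$ is a closed convex cone containing $a$. Therefore, \eqref{eq:conecondition} also holds for $\psi_\sigma$. Dividing by $t$ and letting $t\to0$, we find that every Hessian $M$ of $\psi_\sigma$ satisfies $\norm{Ma}\leq\gamma_aa^TMa$. The constant $\gamma_a$ does not depend on $\xi$, $\epsilon$, or $\sigma$. By Lemma~\ref{lem:finite}, there is one finite set $B$ such that all of these Hessians have the form $M=\sum_{b\in B}\lambda_bbb^T$ with $\lambda_b\geq0$.

We next pass to the inverses. For each subset $S\subseteq B$ of size $n-1$, taken in a fixed order, define $a_S$ by $\ip{a_S}z=\det[S,z]$. Each $M$ is positive definite, and the Cauchy--Binet formula gives
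\[
 \det(M)\,z^TM^{-1}z=\det(M+zz^T)-\det(M)=\sum_S\Bigl(\prod_{b\in S}\lambda_b\Bigr)\ip{a_S}z^2.
\]
Hence $M^{-1}\in\cone\{aa^T:a\in A\}$, where $A$ is the set of nonzero vectors $a_S$. In particular, $A$ spans $\R^n$.

Since $\psi_\sigma$ is smooth and strongly convex, its conjugate $f_{\epsilon,\sigma}$ is finite and smooth, and the Hessians of $f_{\epsilon,\sigma}$ are the matrices $M^{-1}$. By Lemma~\ref{lem:examples}(ii), $f_{\epsilon,\sigma}$ is aligned with $A$. Jensen's inequality gives $\psi_\sigma\geq\psi$, so $f_{\epsilon,\sigma}\leq f_\epsilon$. Moreover, $\psi_\sigma\to\psi$ pointwise, so $\liminf_{\sigma\to0}f_{\epsilon,\sigma}(x)\geq\ip\xi x-\psi(\xi)$ for every $\xi$. Thus $f_{\epsilon,\sigma}\to f_\epsilon$ pointwise. Letting $\sigma\to0$ and then $\epsilon\to0$ shows that $f$ is aligned with $A$.
\end{proof}

\section{Faster convergence under a growth condition}
\label{sec:fast}

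Theorem~\ref{thm:main} separates two effects. The growth of $f$ determines how quickly the flow approaches $\Xstar$, and the directions determine how closely the trajectory follows the flow. Consequently, the steps need not be shortened when the growth is weak.

\begin{theorem}[Iteration bound]
\label{thm:fast}
Let the elements of $A$ have Euclidean norm at most one, and let $A$ have a trap in the Euclidean ball of radius $\rho$ about the origin. Suppose $f$ is aligned with $A$, $C$ is an $A$-polyhedron, $\Xstar\neq\varnothing$, and
\[
 f(x)-\fstar\geq\mu\,\dist(x,\Xstar)^p\quad\text{for all }x\in C,
\]
where $\mu>0$ and $p\geq1$. Suppose also that $d_0\leq D$ and $\norm{g_k}\leq G$. Run \eqref{eq:update} in stages $i=0,1,\ldots$, stopping if $g_k=0$. With $D_i=2^{-i}D$, let stage $i$ consist of $N_i$ iterations, where
\[
 N_i=\left\lceil\frac{3\rho G}{\mu(D_i/4)^{p-1}}\right\rceil\qquad\text{and}\qquad\alpha_k=\frac{D_i}{4\rho\norm{g_k}}.
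\]
Then the distance to $\Xstar$ at the end of stage $i$ is at most $D_{i+1}$. In particular, if $p=1$ and $0<\varepsilon<D$, then the distance is at most $\varepsilon$ after $\lceil3\rho G/\mu\rceil\,\lceil\log_2(D/\varepsilon)\rceil$ iterations.
\end{theorem}

\begin{proof}
If $g_k=0$, then $x_k$ is a minimizer. Otherwise, suppose that stage $i$ begins within distance $D_i$ of $\Xstar$. Let $y$ be the flow from its first iterate, and set $r(t)=\dist(y(t),\Xstar)$. By \eqref{eq:flow} and the subgradient inequality,
\[
 \frac{d}{dt}\,\frac{r^2}2=\ip{y-\proj_{\Xstar}(y)}{y'}\leq-(f(y)-\fstar)\leq-\mu r^p
\]
almost everywhere. Thus $r$ is nonincreasing, and $r'\leq-\mu(D_i/4)^{p-1}$ while $r\geq D_i/4$. The step sizes of the stage sum to at least
\[
 \frac{N_iD_i}{4\rho G}\geq\frac{3D_i/4}{\mu(D_i/4)^{p-1}}.
\]
Therefore, $r\leq D_i/4$ at the end of the stage. Each step has length at most $h=D_i/(4\rho)$. By Theorem~\ref{thm:main}(a), the last iterate is within $\rho h=D_i/4$ of the flow, and hence within $D_i/2$ of $\Xstar$.
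\end{proof}

For $p>1$, summing the $N_i$ gives $O(\rho G/(\mu\varepsilon^{p-1})+\lceil\log_2(D/\varepsilon)\rceil)$ iterations, with an implied constant depending on $p$. For general convex objectives, the corresponding bounds are of order $(G/\mu)^2\log(D/\varepsilon)$ when $p=1$ and $G^2/(\mu^2\varepsilon^{2p-2})$ when $p>1$ \cite{johnstone2020}. Thus, for fixed directions, the exponent of $G/(\mu\varepsilon^{p-1})$ is halved. The new bound is the smaller one when this quantity is large compared with $\rho$. For the objectives of Section~\ref{sec:graph}, we may take $\rho=\sqrt{n(4n^2-1)/3}$, the Euclidean radius of $K_n$.

The next theorem shows that the product $\rho G/\mu$ cannot be improved in the plane, even if the step sizes are chosen with full knowledge of the objective.

\begin{theorem}[Lower bound for all positive step sizes]
\label{thm:slow}
Let $0<3\mu\leq\theta\leq1$, let $C=\R^2$, and define
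\[
 f(s,t)=|s|+\mu\max\{t,\ 3|s|/\theta-2t\}.
\]
This objective satisfies the hypotheses of Theorem~\ref{thm:fast} with $p=1$, modulus $\mu$, $G=3$, and $\rho=\sqrt{10}/\theta$. Start at $x_0=(0,1)$, and let each $g_k$ be the gradient of an active affine piece of $f$. Then, for every sequence of positive step sizes,
\[
 d_k\geq(1-2\mu\theta)^k/\sqrt2.
\]
Hence $d_k\leq\varepsilon$ requires $k\geq\log\bigl(1/(\sqrt2\,\varepsilon)\bigr)/(4\mu\theta)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:examples}, $f$ is aligned with the unit vectors parallel to $(1,0)$ and $(1,\pm\theta)$. For these, $\omega\geq\theta/\sqrt2$, so Lemma~\ref{lem:trap} gives the stated $\rho$. We have $f(s,t)\geq|s|+\mu|t|\geq\mu\norm{(s,t)}$, so $\Xstar=\{0\}$ and the growth condition holds. The four affine pieces have gradients $(\pm1,\mu)$ and $(\pm(1+3\mu/\theta),-2\mu)$, all of norm at most $3$.

Define $V(s,t)=t+\mu|s|$, and consider one step of size $\alpha>0$ from $(s,t)$ to $(s',t')$. If the gradient is $(\pm1,\mu)$, then $|s|\leq\theta t$ and $|s'|\geq\alpha-|s|$. Therefore,
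\[
 V(s',t')\geq t-\mu\alpha+\mu(\alpha-|s|)=V(s,t)-2\mu|s|\geq(1-2\mu\theta)V(s,t).
\]
For the other two gradients, $t'=t+2\mu\alpha$ and $|s'|\geq|s|-2\alpha$, so $V(s',t')\geq V(s,t)$. By induction, $V(x_k)\geq(1-2\mu\theta)^k$. The first claim follows from $V(x)\leq\sqrt2\norm x$. The second follows because $-\log(1-u)\leq2u$ for $0\leq u\leq2/3$.
\end{proof}

\section{Comparison with reported experiments}
\label{sec:experiments}

We compare Theorem~\ref{thm:main} with the measurements of Dwork et al.\ \cite{dwork2026}; no new simulations are reported here. They observed that their planar objective can be written as $f_\theta(su+tv)=|s|\cos(\theta/2)+|t|\sin(\theta/2)$ in an orthonormal basis $u,v$. It is therefore aligned with the orthogonal set $A=\{u/\cos(\theta/2),\,v/\sin(\theta/2)\}$. Every step satisfies $\|x_{k+1}-x_k\|_A\leq\alpha$, and the trap $\{z:\|z\|_A\leq1\}$ is a rectangle inscribed in the unit circle. Hence $\limsup_kd_k\leq\alpha$ for every $\theta$. This value is attained by the cycle between the origin and $-\alpha(u\cos(\theta/2)+v\sin(\theta/2))$. Table~\ref{tab:oblique} shows that it accounts for the measured distances.

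\begin{table}[ht]
\centering
\caption{Asymptotic distances for $f_\theta$ with $\alpha=0.2$. The second and third columns are taken from \cite{dwork2026}.}
\label{tab:oblique}
\small
\begin{tabular}{rrrr}
\toprule
$\theta$ (radians) & Measured & $R_{\mathrm{sharp}}$ & Theorem~\ref{thm:main}\\
\midrule
0.20 & 0.1980 & 1.0017 & 0.2000\\
0.35 & 0.1930 & 0.5744 & 0.2000\\
0.60 & 0.1877 & 0.3384 & 0.2000\\
0.90 & 0.1865 & 0.2299 & 0.2000\\
\bottomrule
\end{tabular}
\end{table}

Their one-dimensional examples are covered by the trap $[-1,1]$. For $f(x)=\sqrt{1+x^2}-1$, the Hausdorff bound $\sqrt{\alpha+\alpha^2/4}$ is replaced by $\alpha$. For $f(x)=e^{-x}$ on $[0,\infty)$, there is no minimizer, but Theorem~\ref{thm:main}(a) still locates every iterate: $|x_k-\log(e^{x_0}+\alpha k)|\leq\alpha$.

\section{Discussion}

Our results concern three aspects of a subgradient trajectory. First, if the objective and the constraints are aligned with finitely many directions, then the trajectory remains within a fixed multiple of the largest step length of the flow. No growth condition enters, and the error does not accumulate over time. The same multiple limits how far a trajectory can move away after it has reached a minimizer.

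Second, alignment is exactly the property under which such a bound persists when a data term and a quadratic penalty are added. This distinguishes polyhedral regularizers, such as anisotropic total variation, from Euclidean norms. The converse concerns the families $\mathcal F_a$. It does not exclude a bound of order $\alpha$ for a single objective that is not aligned; for example, \eqref{eq:rsharp} gives one for every objective with weak sharp minima.

Third, a radius that does not depend on growth permits longer steps. For aligned objectives with weak sharp minima, the number of iterations is then linear in $G/\mu$.

Two quantitative questions remain open. For $n\geq3$, we have only shown that the best constant for a general direction set lies between $1/(2\omega)$ and $(\sqrt5/\omega)^{n-1}$. It would be useful to know which other structured sets, such as the rows of a totally unimodular matrix, have traps of polynomial radius. For $A_n$, a factor of two separates Theorem~\ref{thm:graph} from our example.

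\end{document}
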